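\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm d}
\newcommand{\X}{\mathrm X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Mode Coverage without Detailed Balance:\\
Polynomial-Cost Training of Boltzmann Generators\\ via Log-Ratio Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

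\begin{document}
\maketitle

\begin{abstract}
Mode searches such as quench and temper reach the wells of a potential, but with the wrong probabilities and with no transition density for a Metropolis correction. We prove that training a normalizing flow can replace that correction. The search enters through the rate $\varphi$ at which it leaves any region that misses part of the target. It need not be reversible or preserve the target. Suppose a flow class of pseudo-dimension $D$ contains, for each of $K$ stages, a flow with moderate importance weights on target samples and on their images under the search. Then $\widetilde O(K^3D/\varphi)$ uncorrected moves and polynomially many energy evaluations produce a flow whose weights are bounded on all but a prescribed fraction of the \emph{target} mass. No target samples or normalizing constants are used, and the order $D/\varphi$ is optimal. The loss is the largest log-ratio on the training set. It is convex for triangular flows that are linear in their parameters, and the whole procedure then runs in polynomial time. If the class only attains an inverse-polynomial effective sample size, a mixture of flows still covers the target after polynomially many moves and energy evaluations. In particular, whenever the class is adequate and the exactly corrected chain would mix rapidly, a generator can be trained without computing the correction.
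\end{abstract}

\section{Introduction}
\label{sec: intro}

Let $\pi=Z^{-1}\exp(-U)$ be a distribution on $\R^d$ whose mass is divided among many wells of $U$. Markov chains with local steps rarely cross the barriers between wells, and tempering fails when a well that matters for the target has negligible weight at higher temperatures \citep{woodard2009torpid}. Finding the wells is often easier than sampling them. A large random displacement followed by gradient descent, as in basin hopping \citep{wales1997}, is insensitive to barrier heights. Such a search visits the wells with the wrong probabilities, and the usual repair is unavailable: the Metropolis--Hastings rule needs the transition density, which here involves the volume of a basin of attraction. The energies of the visited points do not replace it, since two flat wells at the same energy can differ in weight by any factor.

A Boltzmann generator \citep{noe2019} measures volume through a Jacobian. Given a source $\pi_0\propto\exp(-U_0)$ and an invertible flow $G_\theta$, its pushforward density and \emph{log-ratio} are
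\begin{equation}
\nu_\theta(y)=\pi_0(G_\theta(y))\,|\det J_{G_\theta}(y)|,
\qquad
z_\theta(y)=-U(y)-\log\nu_\theta(y).
\label{eq: log-ratio}
\end{equation}
The importance weight is $w=\pi/\nu_\theta=e^{z_\theta}/Z$, and the effective sample size (ESS) is $1/\E_\pi[w]$. An ESS estimated from the flow's own samples can be close to one while whole modes are absent. What excludes this \emph{fake ESS} is a bound under the target,
\begin{equation}
\pi(w>W)\le\eps,
\label{eq: coverage}
\end{equation}
because it gives every set $B$ a pushforward mass of at least $(\pi(B)-\eps)/W$.

\citet{feng2026} propose to feed a mode search into the training. Their quench and temper (QT) construction adds Gaussian noise to a sample, descends to a local minimum, and runs a short Langevin trajectory. Their KLXX loss asks the log-ratio to be flat on the resulting points, and they train it along a sequence of intermediate stages. In their experiments it recovers modes that the competing losses miss.

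Three gaps separate their theory from a guarantee such as \eqref{eq: coverage}. First, their analysis of the loss takes place in the space of all densities and uses no property of QT. Second, it does not bound the number of samples or of training steps. Third, their bound on the sampling error presupposes that the trained flows have bounded weights, and its constant is a product over the $K$ stages. The stage ESS cannot stand in for that assumption. If one of two wells has weight $2^{-2^{K-k}}$ at stage $k$ and the shapes of the wells do not change, the identity map has ESS at least $1/2$ at every stage. Yet without barrier crossings, a well carrying half of the target stays empty until the sample size is of order $2^{2^K}$.

This paper proves \eqref{eq: coverage} for a generator trained from energies and an uncorrected search. Our contributions are as follows.
\begin{enumerate}
\item We introduce the \emph{envelope loss}, a one-sided form of the log-ratio variation. It is convex in the parameters of a linearly parametrized triangular flow. Proposition~\ref{prop: klxx} shows that the two-sided KLXX loss can fail under the hypotheses of our theorem.
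\item Our main result, Theorem~\ref{thm: main}, bounds the cost of training. It requires a search that escapes from incomplete regions, and the existence of suitable flows in the class. Barrier heights, the number of modes and the dimension affect the number of moves only through these two hypotheses. The cost is polynomial in $K$.
\item Corollary~\ref{cor: ideal} deduces that training can replace the Metropolis correction. If the exactly corrected tempering chain has inverse-polynomial conductance, and the class attains an inverse-polynomial ESS at each stage, then polynomially many uncorrected moves and energy evaluations suffice.
\item Theorem~\ref{thm: lower} shows that the number of moves in the single-flow case is optimal in the size of the class and in the escape rate, up to a logarithm.
\end{enumerate}

Section~\ref{sec: construction} constructs the loss and compares the result with earlier work. Section~\ref{sec: analysis} analyzes the loss, with proofs in Appendix~\ref{app: loss}. Section~\ref{sec: training} gives the training algorithm. Section~\ref{sec: coverage} states the upper and lower bounds, which are proved in Appendices~\ref{app: main}--\ref{app: lower}. Section~\ref{sec: conclusions} concludes.

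\section{Construction of the envelope loss}
\label{sec: construction}

Throughout, potentials take values in $(-\infty,+\infty]$. The flow class is a family of positive densities $\nu_\theta$ that can be sampled and evaluated, with $\sup_\theta\nu_\theta(y)<\infty$ for each $y$. Its \emph{pseudo-dimension} $D\ge1$ is the VC dimension of the sets $\{(y,u):u\le\nu_\theta(y)\}$, or any upper bound on it. For example, $D$ is at most the number of bits used to store $\theta$. We make the measurability assumptions usual in VC theory. Sample sets are counted with multiplicity.

\subsection{One maximum in place of two variations}

The log-ratio variation under a distribution $\omega$ is $\X_\omega=\E_{y,y'\sim\omega}|z(y)-z(y')|$. With $\hat\pi$ the output law of QT, the loss of \citet{feng2026} is, up to a constant,
\begin{equation}
\mathrm{KLXX}=\E_\pi[z]+\X_\pi+\X_\xi,\qquad \xi=\tfrac12(\hat\pi+\nu_\theta),
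\label{eq: klxx}
\end{equation}
where $\xi$ is held fixed during differentiation. Our starting point is the identity
\[
\E_\omega[z]+\tfrac12\X_\omega=\E_{y,y'\sim\omega}\bigl[\max\{z(y),z(y')\}\bigr].
\]
At the coefficient $1/2$, the loss is increasing and convex in the values of $z$. A larger coefficient makes it more sensitive to a missing mode and destroys both properties. A maximum over more points also makes it more sensitive, and keeps both.

For a finite set $\Y$, define the \emph{envelope loss} of rank $q$ by
\begin{equation}
\mathcal E_q[\theta;\Y]=\text{the $q$-th smallest of the values } z_\theta(y),\ y\in\Y .
\label{eq: envelope}
\end{equation}
It is the least $t$ for which $e^t\nu_\theta\ge e^{-U}$ at $q$ points of $\Y$. Algorithm~\ref{alg: fit} uses it to fit at most $m$ flows. For $m=1$ it simply minimizes $\max_{y\in\Y}z_\theta(y)$.

\begin{algorithm}[htb]
\caption{Envelope fit}
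\label{alg: fit}
\KwInput{sample set $\Y$; potential $U$; number of flows $m$; optimization tolerance $\kappa>0$}
\KwOutput{at most $m$ flows (one arbitrary flow if $\Y$ is empty)}
$\mathcal R\gets\Y$\;
\While{$\mathcal R$ is not empty}{
  $q\gets\min\{\lceil|\Y|/m\rceil,|\mathcal R|\}$\;
  Find $\theta$ minimizing $\mathcal E_q[\theta;\mathcal R]$ to within $\kappa$, and add it to the output\;
  Remove from $\mathcal R$ the $q$ points with the smallest values of $z_\theta$\;
}
\end{algorithm}

\subsection{Comparison to related works}

On the Monte Carlo side, polynomial bounds for multimodal targets rest on correctable moves. Simulated tempering mixes rapidly when the modes keep enough weight along the path \citep{woodard2009rapid}, for example for mixtures of translates \citep{ge2018}. \citet{lee2025} start from one point in each mode. They assume mass conditions and Poincar\'e inequalities for tilted components, and their cost is polynomial in the number of modes. \citet{koehler2025} start from exact target samples. \citet{monmarche2026} reweights modes that have already been sampled locally. The polynomial bounds among these need no flow class. We assume one, and in return allow arbitrary moves and any number of modes.

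On the learning side, several methods alternate between sampling and fitting \citep{gabrie2022,midgley2023}, and local search with a replay buffer is used for diffusion samplers \citep{sendera2024}. Log-dispersion regularization penalizes the spread of the log-ratio on possibly biased data \citep{schopmans2026}. \citet{liu2026} use a penalty that acts only on large weights. We know of no earlier polynomial bound on the cost of reaching \eqref{eq: coverage} by training a flow with an uncorrected Markov search. Table~\ref{tab: compare} summarizes the comparison.

\begin{table}[htb]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
method & information besides the potential & guarantee\\
\midrule
simulated tempering & none & mixing, for persistent modes\\
\citet{lee2025} & one warm start per mode & sampling, for structured mixtures\\
\citet{koehler2025} & exact target samples & sampling, for structured mixtures\\
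\citet{feng2026} & QT and a flow class & sampling error, given trained flows\\
this paper & any exploring move and a flow class & cost of training and of sampling\\
\bottomrule
\end{tabular}
\caption{Guarantees for multimodal targets. The hypotheses of different rows are not comparable.}
\label{tab: compare}
\end{table}

Several ingredients are known. Convexity of the negative log-likelihood in a triangular map is used by \citet{parno2018}. When the training points are independent draws from a fixed law, minimizing a sampled maximum is the scenario method of \citet{calafiore2005}. Quantile losses go back to \citet{rousseeuw1984}, and \citet{zhong2019} cover a data set pointwise by a mixture of generators. The principle that one either escapes a known region or has nothing left to learn is that of \citet{kearns2002}. The Poisson arrival times of Section~\ref{sec: training} come from \citet{maddison2014}.

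The difficulty here is that the search must be started from the flow being trained, and the unknown normalizers hide which starting points are typical. General bounds for empirical risk minimization on adaptively generated data have square-root rates \citep{block2024}, which suggests $D/\varphi^2$ moves. Ordering the starting points by arrival time removes the need for normalizers and gives $D/\varphi$.

\section{Analysis of the envelope loss}
\label{sec: analysis}

\subsection{Principle of the envelope}

The fit competes with every flow in the class at every level, although it is told neither.

\begin{lemma}
\label{lem: fit}
Fix a flow $\theta^\circ$ and $t\in\R$, and let $H=\{z_{\theta^\circ}\le t\}$. Let $A$ be the union of the sets $\{z_\theta\le t+\kappa\}$ over the flows returned by Algorithm~\ref{alg: fit}. Then at most $|\Y|/m$ points of $\Y$ lie in $H\setminus A$. If $\Y\subset H$, then $\Y\subset A$.
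\end{lemma}

We apply the lemma at the unknown level $t=\log(WZ)$. Then $H$ is the set where the reference flow has weight at most $W$, and $A$ is the set where some fitted flow has weight at most $e^\kappa W$. For $m=1$, the frequency with which a well appears in $\Y$ plays no role, so the wrong weights of the search are not copied into the flow.

\subsection{Convexity in the flow map}
\label{subsec: convex}

Let the source be standard Gaussian. A \emph{linear triangular class} has the form
\[
G_\theta=\psi_0+\theta_1\psi_1+\dots+\theta_p\psi_p,
\]
where the $i$-th component of each map $\psi_l$ depends only on $y_1,\dots,y_i$. The parameter ranges over a box on which $G_\theta$ is invertible and $\partial_iG_{\theta,i}>0$. The maps $\psi_l$ may be nonlinear in $y$, so $\nu_\theta$ can have exponentially many modes. The log-ratio
\[
z_\theta(y)=\tfrac12|G_\theta(y)|^2-\sum_{i=1}^d\log\partial_iG_{\theta,i}(y)-U(y)+\mathrm{const}
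\]
is convex in $\theta$ for every potential $U$, and so is its maximum over $\Y$.

Let $\Delta$ be the diameter of the box, and let $\Lambda$ bound $|\nabla_\theta\log\nu_\theta|$ at the training points. The fit with $m=1$ takes $O(1+(\Delta\Lambda/\kappa)^2)$ projected subgradient steps, or $O(p^2\log(2+p\Delta\Lambda/\kappa))$ steps of the ellipsoid method \citep[Theorems~3.2 and~2.4]{bubeck2015}. Given the values of the $\psi_l$ and of their diagonal derivatives, the test $u\le\nu_\theta(y)$ uses $O(pd)$ arithmetic operations and one exponential. Hence $D$ is polynomial in $p$ and $d$ \citep[Theorem~8.14]{anthony1999}.

\subsection{Why the loss is one-sided}

A variation also penalizes points where the log-ratio is very negative. Such points do no harm to importance sampling, but QT produces them whenever it falls into a well of very high energy.

\begin{proposition}
\label{prop: klxx}
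Let $d=1$ and $\nu_\theta=\mathcal N(\theta,1)$. Let $U(y)=y^2/2+v(y)$, where $v\ge0$ is bounded, $v=0$ on $(-\infty,R/2]$, and $v(R)\ge R^2$. Let $\hat\pi=\frac12(\pi+\delta_R)$. Then $\pi\le2\nu_0$ and $\pi\le2\hat\pi$. For large $R$, the KLXX gradient with exact target expectations is positive on $[-R/4,R/4]$. Consequently $\TV(\pi,\nu_\theta)\to1$ as $R\to\infty$, uniformly over the stationary points $\theta$ of KLXX training.
\end{proposition}

The point $R$ can be a local minimum of $U$. Training then moves away from an almost exact flow, whereas Theorem~\ref{thm: main} applies with constants independent of $R$. \citet{feng2026} offer an optional energy reweighting of the QT set, which would suppress this particular well. The envelope loss needs no such filter here.

\section{Flow training with the envelope loss}
\label{sec: training}

\subsection{Stages and moves}

Fix $K\ge1$ and stages $\pi_k=Z_k^{-1}\exp(-U_k)$ for $0\le k\le K$, from the source $\pi_0$ to the target $\pi_K=\pi$. The normalizers $Z_1,\dots,Z_K$ are unknown. A \emph{state} is a pair $s=(k,y)$, and the extended target is
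\[
\Pi=\frac1{K+1}\sum_{k=0}^K\delta_k\otimes\pi_k
\qquad\text{on}\qquad
\mathcal S=\{0,\dots,K\}\times\R^d .
\]
For $A\subset\mathcal S$ we write $A_k=\{y:(k,y)\in A\}$.

A \emph{move} is one draw from a Markov kernel $Q$ on $\mathcal S$. We assume only that $Q$ can be simulated. A typical $Q$ chooses at random among changing $k$ by one, applying QT under $U_k$ to all or some coordinates, and taking a Langevin step. The algorithm applies no acceptance test to the result.

\subsection{Training algorithm}

Each stage keeps a queue of unused starting points and a record of the moves started there. A starting point carries an \emph{arrival time}, which is a uniform random number divided by its unnormalized importance weight. Algorithm~\ref{alg: train} repeatedly fits flows to the records, samples from them, and moves the earliest unused point of each stage.

\begin{algorithm}[htb]
\caption{Boltzmann generator training from uncorrected moves}
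\label{alg: train}
\KwInput{potentials $U_0,\dots,U_K$; kernel $Q$; parameters $n,m,N,\Gamma,\kappa$}
\KwOutput{a density $\rho$, the equal mixture of at most $m$ flows}
Start with empty queues and records, and with $\Psi_k\equiv0$ for every $k$\;
\For{each of $2n$ sweeps}{
  \tcp{(i) fit}
  Call a recorded move of stage $j$ \emph{active} if its arrival time is at most $\Gamma$ times the smallest one recorded at stage $j$\;
  \For{$0\le j\le K$ and $1\le k\le K$}{
    Let $\Y_{jk}$ consist of those starting points and end points of the active moves of stage $j$ that lie in stage $k$\;
    Run Algorithm~\ref{alg: fit} on $\Y_{jk}$ with the potential $U_k$\;
  }
  The current flows of stage $k\ge1$ are those fitted to $\Y_{0k},\dots,\Y_{Kk}$; that of stage $0$ is $\pi_0$\;
  \tcp{(ii) sample}
  \For{each stage $k$ and each of its current flows $\nu$, in turn}{
    Draw a Poisson$(N)$ number of independent pairs $(y,u)\sim\nu\otimes\mathrm{Unif}(0,1)$\;
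    Whenever $u\nu(y)>\Psi_k(y)$ and $U_k(y)<\infty$, put $y$ in queue $k$ with arrival time $a=u\nu(y)e^{U_k(y)}$\;
    $\Psi_k\gets\max\{\Psi_k,\nu\}$\;
  }
  \tcp{(iii) move}
  \For{each stage $j$ with a nonempty queue}{
    Remove the point $y$ with the smallest arrival time $a$, and set $s=(j,y)$\;
    Draw $s'\sim Q(s,\cdot)$ and record $(a,s,s')$ at stage $j$\;
  }
}
\Return the equal mixture $\rho$ of the flows last fitted to $\Y_{KK}$\;
\end{algorithm}

The function $\Psi_k$ is the maximum of the densities already used at stage $k$, and is evaluated from the stored flows. The test against it stops a region from being sampled twice. As a result, the successive flows uncover more and more of a single Poisson sample of $\pi_k$, whatever their quality. The restriction to active moves discards starting points that later turn out to carry negligible mass.

\section{Coverage of the staged Boltzmann generator}
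\label{sec: coverage}

\subsection{Exploration and capacity}

Fix an accuracy $\eps\in(0,1/4)$. The first hypothesis concerns the search.

\begin{definition}
The kernel $Q$ \emph{explores at rate $\varphi>0$ with tolerance $\eta\ge0$} if
\begin{equation}
\int_A Q(s,H\setminus A)\,\Pi(\D s)\ge\varphi
\label{eq: explore}
\end{equation}
for all measurable $A,H\subset\mathcal S$ with $A_0=\R^d$, $\pi(A_K)<1-\eps$ and $\Pi(H)\ge1-\eta$.
\end{definition}

In words, the search leaves every region that contains the source and misses part of the target, even if a set of mass $\eta$ is disregarded. It is never required to come back.

Call $P$ an \emph{ideal correction} of $Q$ if it is a $\Pi$-invariant Markov kernel with $P(s,B)\le Q(s,B)$ whenever $s\notin B$. The Metropolis--Hastings kernel with proposal $Q$ is one \citep{tierney1998}. It cannot be run in our setting, since it needs the normalizers and the transition density. The conductance of $P$ is
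\[
\Phi=\inf_{0<\Pi(A)<1}\frac{\int_AP(s,A^c)\,\Pi(\D s)}{\min\{\Pi(A),\Pi(A^c)\}} .
\]

\begin{proposition}
\label{prop: explore}
\leavevmode
\begin{enumerate}[(i)]
\item Let $K=1$, and suppose a move from a source sample lands in stage $1$ with law $\hat\pi$. If $C_0\ge1$ and $\pi(B)\le C_0\hat\pi(B)+\eps/2$ for all $B$, then $Q$ explores with $\varphi=\eps/(8C_0)$ and $\eta=\eps/8$.
\item If some ideal correction of $Q$ has conductance $\Phi>0$, then $Q$ explores with $\varphi=\eta=\Phi\eps/(2(K+1))$.
\end{enumerate}
\end{proposition}

Part (i) describes one application of QT. Suppose basin $i$ has target weight $p_i$ and is reached with probability $\hat p_i$. The hypothesis holds if the basins with $p_i>C_0\hat p_i$ have total weight at most $\eps/4$, and tempering in each other basin comes within total variation $\eps/4$ of local equilibrium. In large systems $C_0$ can be exponential in $d$. Part (ii) applies to repeated searches along the stages and requires no such global comparison.

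The second hypothesis concerns the flow class. Choose reference flows $\theta_1^\circ,\dots,\theta_K^\circ$, which the algorithm does not know, and put
\[
w^\circ(k,y)=\pi_k(y)/\nu_{\theta_k^\circ}(y)\quad(k\ge1),\qquad w^\circ(0,y)=1 .
\]
We ask that $w^\circ$ rarely exceed a level $W\ge1$. Below, $\Pi Q$ is the law of one move started from $\Pi$.

\subsection{The coverage theorem}

\begin{theorem}
\label{thm: main}
There is a universal constant $C$ with the following property. Let $Q$ explore at rate $\varphi\le\eps/(K+1)$ with tolerance $\eta\ge0$. Let $\delta,\kappa\in(0,1)$ and $W\ge1$, and run Algorithm~\ref{alg: train} with
\begin{equation}
n=\Bigl\lceil\frac{CK^2mD}{\varphi}\log\frac{KmD}{\varphi\delta}\Bigr\rceil,
\qquad N=\frac{e^\kappa Wn}{K+1},
\qquad \Gamma=\frac{4n}{\delta}.
\label{eq: parameters}
\end{equation}
Assume that, for some reference flows, one of the following holds:
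\begin{enumerate}[(a)]
\item $m=1$ and $\Pi(w^\circ>W)+\Pi Q(w^\circ>W)\le\delta^2/(16n^2)$;
\item $m=\lceil16(K+1)/\varphi\rceil$ and $\Pi(w^\circ>W)\le\eta$.
\end{enumerate}
Then, with probability at least $1-\delta$, the output satisfies
\begin{equation}
\pi\Bigl(\frac{\pi}{\rho}>me^\kappa W\Bigr)\le3\eps .
\label{eq: main}
\end{equation}
The algorithm makes at most $2(K+1)n$ moves. Outside the moves, it makes $O(KmWn^2)$ energy evaluations in expectation.
\end{theorem}

Up to logarithms, the number of moves is $K^3D/\varphi$ in case (a) and $K^4D/\varphi^2$ in case (b). It does not depend on $W$.

Case (a) holds in particular when the class contains flows with weights bounded by $W$. Its output is a single flow, which almost matches the reference level. Integrating $\min\{\pi,\rho\}$ gives
\[
\TV(\pi,\rho)\le1-\frac{1-3\eps}{e^\kappa W}.
\]
Thus, when $e^\kappa W$ is close to one, the flow has nearly the correct mode weights before any reweighting, although the search did not.

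Case (b) asks nothing of the class on sets of small target mass. The search may spend nearly all of its time in wells that are irrelevant to the target and that no flow in the class can represent.

To sample from $\pi$, draw $N'$ points from $\rho$ and select one with probability proportional to $e^{-U}/\rho$. Under \eqref{eq: main}, the result is within total variation
\begin{equation}
3\eps+me^\kappa W/N'
\label{eq: sir}
\end{equation}
of $\pi$. Sampling needs no further moves and no intermediate stages.

\begin{corollary}
\label{cor: ideal}
Suppose that some ideal correction of $Q$ has conductance $\Phi>0$, and that the reference flows have ESS at least $\tau$ at every stage.
\begin{enumerate}[(i)]
\item With probability at least $1-\delta$, Algorithm~\ref{alg: train} with suitable parameters yields a sampler within total variation $4\eps$ of $\pi$. The number of moves, the expected number of energy evaluations in training, and the number of evaluations per sample are polynomial in $K$, $D$, $1/\Phi$, $1/\tau$, $1/\eps$ and $\log(1/\delta)$.
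\item If also $\E_{\Pi Q}[w^\circ]\le1/\tau$, the same holds with a single flow and $\widetilde O(K^4D/(\Phi\eps))$ moves, the numbers of energy evaluations now being polynomial in $1/\delta$. For a linear triangular class, the expected running time is polynomial in these quantities, $p$, $d$ and $\log(2+\Delta\Lambda)$. Here a move, an energy evaluation, and an evaluation or inversion of a flow each count as one operation.
\end{enumerate}
\end{corollary}

The number of moves in (ii) is linear in $1/\Phi$, up to a logarithm. A reversible chain of conductance $\Phi$ can need order $\Phi^{-2}$ steps to mix.

\begin{remark}
Our reference flows map the source directly to each stage, whereas the flows of \citet{feng2026} connect consecutive stages. The class may consist of compositions, but closeness of consecutive stages alone does not give our capacity hypothesis. For general architectures, and whenever $m>1$, the fits are nonconvex. Theorem~\ref{thm: main} then bounds the moves and energy evaluations but not the time spent in optimization. That optimization uses only stored energies.
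\end{remark}

\subsection{Optimality of the number of moves}

\begin{theorem}
\label{thm: lower}
Let $K=1$, $d=2$ and $\eps=1/10$. For every integer $J\ge1$, every $\varphi\in(0,1/20]$ and all finite $E$ and $W^\dagger$, there are a flow class with $D\le2J$ and a random pair $(U,Q)$ with the following properties. The kernel explores at rate $\varphi$ with tolerance $0$, and some flow in the class has weights bounded by $2$. Any algorithm that makes at most $J/(800\varphi)$ moves and $E$ energy evaluations returns, with probability at least $4/5$, a density $\rho$ with
\[
\pi(\pi/\rho>W^\dagger)\ge1/2 .
\]
\end{theorem}

So neither a small class nor a positive escape rate is enough alone. For fixed $K$, the number of moves in Theorem~\ref{thm: main}(a) is optimal up to a logarithm.

\section{Conclusions}
\label{sec: conclusions}

A mode search does not need detailed balance to be used for sampling. It is enough that it finds points which the current flow does not cover, provided the flow class can cover them and is small enough to generalize. The envelope loss turns these two properties into a bound on the importance weights under the target, which excludes a fake ESS. For linear triangular classes this takes polynomial time.

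The guarantee is conditional. We do not show that QT explores every landscape of interest, or that a given architecture fits a given molecule. The schedule is fixed in advance, the powers of $K$ and the number of energy evaluations are not optimized, and we report no experiments. It remains open whether case (b) can be carried out in polynomial time for useful classes, and whether its dependence $\varphi^{-2}$ is necessary.

\appendix

\section{Proof of the properties of the losses}
\label{app: loss}

\begin{proof}[Proof of Lemma~\ref{lem: fit}]
Consider an iteration in which at least $q$ points of $\mathcal R$ lie in $H$. Then $\mathcal E_q[\theta^\circ;\mathcal R]\le t$, so the chosen flow has $\mathcal E_q[\theta;\mathcal R]\le t+\kappa$, and the points it removes lie in $A$. If every iteration is of this kind, as happens when $\Y\subset H$, then $\Y\subset A$. Otherwise consider the first iteration that is not. All points removed before it lie in $A$, and at most $q-1\le|\Y|/m$ of the remaining points lie in $H$.
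\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: klxx}]
We have $\pi=\nu_0e^{-v}/\E_{\nu_0}[e^{-v}]$ and $\E_{\nu_0}[e^{-v}]\ge1/2$, so $\pi\le2\nu_0$. The bound $\pi\le2\hat\pi$ is immediate. Up to a constant, $z_\theta(y)=\theta^2/2-\theta y-v(y)$. For fixed $\omega$ this gives
\[
\partial_\theta\X_\omega=\E_{y,y'\sim\omega}\bigl[(y'-y)\operatorname{sgn}\bigl(z_\theta(y)-z_\theta(y')\bigr)\bigr],
\]
with any value in $[-1,1]$ allowed for the sign at a tie. Let $|\theta|\le R/4$. The constants in $O(1)$ below are universal. The first two terms of \eqref{eq: klxx} contribute $\theta+O(1)$ to the gradient.

For the third term, $\xi=\frac14\pi+\frac14\delta_R+\frac12\nu_\theta$. Pairs from the same component contribute $O(1)$. Pairs from $\pi$ and $\nu_\theta$ have total weight $1/4$ and contribute at least $-|\theta|/4-O(1)$. If $|y|\le R/2$, then
\[
z_\theta(y)-z_\theta(R)=\theta(R-y)+v(R)\ge-\tfrac38R^2+R^2>0 .
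\]
Under $\pi$ and under $\nu_\theta$, Gaussian tails give $\E[|R-y|\mathbf 1_{|y|>R/2}]=O(1)$. So pairs from $\pi$ and $\delta_R$ contribute $R/8+O(1)$, and pairs from $\nu_\theta$ and $\delta_R$ contribute $(R-\theta)/4+O(1)$. The gradient is at least $3R/8-|\theta|-O(1)$, which is positive for large $R$.

Every stationary point therefore has $|\theta|>R/4$. The interval $[-R/8,R/8]$ has mass tending to one under $\pi$, and to zero under all such $\nu_\theta$.
\end{proof}

\section{Proof of the coverage theorem}
\label{app: main}

The proof has three parts. We first show that the algorithm uncovers part of a Poisson process whose law does not depend on the training. Its earliest points are an independent sample of moves started from $\Pi$. We then record the properties of this sample that hold with high probability. Finally, we find a sweep at which almost none of these moves escapes from the covered region.

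Write $W'=e^\kappa W$ and $H^\circ=\{w^\circ\le W\}$. Let $\Pi\otimes Q$ be the law of $(s,s')$ when $s\sim\Pi$ and $s'\sim Q(s,\cdot)$.

\subsection{The underlying Poisson process}

When a point $s=(k,y)$ enters a queue, attach to it an independent draw $s'\sim Q(s,\cdot)$, to be used if the point is ever moved. This does not change the law of the algorithm. Define a measure on tuples $(k,y,a,s')$ with $a>0$ by
\[
\lambda(k,\D y,\D a,\D s')=Ne^{-U_k(y)}\,\D y\,\D a\,Q((k,y),\D s').
\]

\begin{lemma}
\label{lem: poisson}
On an extension of the probability space there is a Poisson process $\Xi$ of intensity $\lambda$ with the following property. After step (ii) of every sweep, the points that have entered the queues so far are exactly the points of $\Xi$ with $ae^{-U_k(y)}\le\Psi_k(y)$.
\end{lemma}

\begin{proof}
Consider one draw in step (ii), from a flow $\nu$ at stage $k$. Given the past, the pairs $(y,u)$ form a Poisson process of intensity $N\nu(y)\,\D y\,\D u$ on $\R^d\times(0,1)$. On $\{U_k<\infty\}$, the substitution $a=u\nu(y)e^{U_k(y)}$ turns this intensity into $Ne^{-U_k(y)}\,\D y\,\D a$. The retained points, with their attached moves, therefore form a Poisson process $\Xi_i$ whose intensity is $\lambda$ restricted to
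\[
B_i=\bigl\{(k,y,a,s'):\ \Psi_k(y)<ae^{-U_k(y)}\le\nu(y)\bigr\}.
\]
Here $i$ indexes the draws, $k$ is the stage of this draw, and $\Psi_k$ has its value before the draw. Each $B_i$ is determined by the past. The regions are disjoint, and at any time their union is $\{0<ae^{-U_k(y)}\le\Psi_k(y)\}$.

The number of draws is bounded, and we pad with empty regions to make it deterministic. After the run, add one more region, the complement of all the others, with a conditionally independent Poisson process of intensity $\lambda$ on it. Let $\Xi$ be the union of all the $\Xi_i$.

Let $f\ge0$ be measurable and vanish for $a$ above some constant, so that its support has finite $\lambda$-measure. The Laplace functional of a Poisson process gives
\[
\E\Bigl[\exp\Bigl(-\sum_{x\in\Xi_i}f(x)+\int_{B_i}(1-e^{-f})\,\D\lambda\Bigr)\Bigm|\text{past}\Bigr]=1 .
\]
By successive conditioning, the product of these exponentials has mean one. The regions partition the space, so the integrals add up to the deterministic number $\int(1-e^{-f})\,\D\lambda$. Hence $\Xi$ has the Laplace functional of a Poisson process of intensity $\lambda$.
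\end{proof}

Put $a_k=1/(W'Z_k)$, and call a point of $\Xi$ at stage $k$ \emph{early} if $a\le a_k$. The algorithm cannot tell which points are early, but in each queue they precede all other points. By \eqref{eq: parameters},
\[
Na_ke^{-U_k}=\frac{n}{K+1}\,\pi_k .
\]
Thus, for every $c>0$, the pairs $(s,s')$ of the points with $a\le ca_k$ form a Poisson process of intensity $cn\,\Pi\otimes Q$. In particular, the number $M$ of early points is Poisson with mean $n$, and given $M$ their pairs are independent with law $\Pi\otimes Q$.

\subsection{Events of high probability}

Set $H=\mathcal S$ in case (a) and $H=H^\circ$ in case (b). In both cases $\Pi(H)\ge1-\eta$ and $H_0=\R^d$. The left side of \eqref{eq: explore} vanishes at $A=H$, so
\begin{equation}
\pi(H_K)\ge1-\eps .
\label{eq: HK}
\end{equation}
Let $\mathcal A$ be the family of sets $A\subset\mathcal S$ such that $A_0=\R^d$ and each $A_k$, $k\ge1$, is a union of $(K+1)m$ sets of the form $\{\pi_k\le W'\nu_\theta\}$, repetitions allowed. Let $\mathcal C$ consist of the following sets of pairs, for $A,A'\in\mathcal A$:
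\begin{align*}
\mathsf E(A)&=\{(s,s'):s\in A,\ s'\in H\setminus A\},\\
\mathsf L(A,A')&=\{((K,y),s'):y\in(A_K\cap H_K)\setminus A'_K\}.
\end{align*}
The family $\mathcal C$ is deterministic.

\begin{lemma}
\label{lem: events}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[(E1)]
\item $n/2<M<2n$.
\item Every set in $\mathcal C$ of $\Pi\otimes Q$-measure at least $\varphi$ contains more than $\varphi n/4$ early pairs.
\item No point of $\Xi$ at any stage $k$ has $a<a_k/\Gamma$.
\item In case (a), every point of $\Xi$ with $a\le\Gamma a_k$ has both $s$ and $s'$ in $H^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Poisson tail bounds show that (E1) fails with probability at most $2e^{-n/8}$, which is at most $\delta/4$ when $C$ is large. The expected number of points violating (E3) is $n/\Gamma=\delta/4$. In case (a), the expected number violating (E4) is at most $\Gamma n\cdot\delta^2/(16n^2)=\delta/4$.

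For (E2) we use the relative deviation inequality of Vapnik and Chervonenkis, in the form of \citet{anthony1993}. If $\mu_M$ is the empirical measure of $M$ independent draws from $\mu$, and $S(\ell)$ is the largest number of subsets that $\mathcal C$ cuts from $\ell$ points, then
\[
\mathbb P\Bigl(\sup_{B\in\mathcal C:\,\mu(B)>0}\frac{\mu(B)-\mu_M(B)}{\sqrt{\mu(B)}}>t\Bigr)\le4S(2M)e^{-Mt^2/4}.
\]
For fixed $k$, the sets $\{\pi_k\le W'\nu_\theta\}$ have VC dimension at most $D$, as the map $y\mapsto(y,\pi_k(y)/W')$ shows. By Sauer's lemma they cut at most $(2\ell+1)^D$ subsets from the $2\ell$ states in $\ell$ pairs. A member of $\mathcal A$ involves $F=K(K+1)m$ flows, so $S(\ell)\le2(2\ell+1)^{2FD}$.

Take $\mu=\Pi\otimes Q$ and condition on a value of $M$ satisfying (E1). A set violating (E2) has $\mu(B)\ge\varphi$ and $\mu_M(B)\le\varphi/2$, so its relative deviation exceeds $\sqrt\varphi/3$. The conditional probability that such a set exists is at most
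\[
8(8n+1)^{2FD}e^{-n\varphi/72}.
\]
Since $F\le2K^2m$ and $\varphi\le1/8$, this is at most $\delta/4$ when $C$ in \eqref{eq: parameters} is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}}

\begin{proof}
Assume (E1)--(E4). Let $A^r\in\mathcal A$ be the region covered in sweep $r$: for $k\ge1$, the set $A^r_k$ is the union of $\{\pi_k\le W'\nu\}$ over the current flows $\nu$ of stage $k$.

\emph{Step 1: covered early points have entered the queues.} Suppose an early point has $s=(k,y)\in A^r$. For some current flow $\nu$ of stage $k$,
\[
ae^{-U_k(y)}\le a_ke^{-U_k(y)}=\pi_k(y)/W'\le\nu(y).
\]
This includes stage $0$, where $\nu=\pi_0$ and $W'\ge1$. By Lemma~\ref{lem: poisson}, the point has entered its queue by the end of step (ii) of sweep $r$.

\emph{Step 2: the fits cover the recorded early moves.} By (E3), $\Gamma$ times any arrival time at stage $j$ is at least $a_j$. So every recorded early move is active. Call a point $y\in\Y_{jk}$ \emph{missed} if $(k,y)\in H$ and $\pi_k(y)>W'\nu(y)$ for every flow $\nu$ fitted to $\Y_{jk}$. We claim that in each sweep
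\begin{equation}
\text{at most $\varphi n/4$ starting points and end points of recorded early moves are missed.}
\label{eq: missed}
\end{equation}
We apply Lemma~\ref{lem: fit} to $\Y_{jk}$, with the flow $\theta_k^\circ$ and the level $t=\log(WZ_k)$.

In case (a), suppose stage $j$ has a recorded early move. Then all its active moves have $a\le\Gamma a_j$, and (E4) gives $\Y_{jk}\subset H^\circ_k$ for every $k$. By the lemma, no point of $\Y_{jk}$ is missed. Stages with no recorded early move do not contribute to \eqref{eq: missed}.

In case (b), there are at most $2(K+1)n$ moves, so the training sets contain at most $4(K+1)n$ points in total. By the lemma, at most $4(K+1)n/m\le\varphi n/4$ of them are missed. This proves \eqref{eq: missed}.

\emph{Step 3: some sweep covers the target.} If a queue contains an early point after step (ii), then step (iii) removes an early point. Each point is removed at most once, and there are $M<2n$ early points. So in some sweep $r$, no queue contains an early point after step (ii). By Step~1, every early point with $s\in A^r$ was then moved and recorded before sweep $r$.

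For each early pair in $\mathsf E(A^r)$, the end point $s'$ lies outside $A^r$, and hence in a stage $k\ge1$. It belongs to a training set of sweep $r$ and is missed. By \eqref{eq: missed} and (E2),
\[
\int_{A^r}Q(s,H\setminus A^r)\,\Pi(\D s)<\varphi .
\]
The exploration hypothesis \eqref{eq: explore} now forces
\begin{equation}
\pi(A^r_K)\ge1-\eps .
\label{eq: good-sweep}
\end{equation}

\emph{Step 4: the last fit keeps this coverage.} Choose $A'\in\mathcal A$ such that $A'_K$ is the union of $\{\pi\le W'\nu\}$ over the flows last fitted to $\Y_{KK}$. Every early pair in $\mathsf L(A^r,A')$ was recorded before sweep $r$. Its starting point therefore belongs to $\Y_{KK}$ in the last sweep, and is missed there. By \eqref{eq: missed} and (E2),
\[
\pi\bigl((A^r_K\cap H_K)\setminus A'_K\bigr)<(K+1)\varphi\le\eps .
\]
With \eqref{eq: HK} and \eqref{eq: good-sweep}, this gives $\pi(A'_K)\ge1-3\eps$. The output is an equal mixture of at most $m$ flows, so $\pi\le mW'\rho$ on $A'_K$. This proves \eqref{eq: main}.

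\emph{Step 5: cost.} Each of the $2n$ sweeps makes at most $K+1$ moves and at most $F+1$ Poisson draws of mean $N$. One energy is evaluated for each sampled point and each end point. The expected total is at most $2n((F+1)N+K+1)=O(KmWn^2)$.
\end{proof}

\section{Proof of the exploration criteria and of the corollary}
\label{app: consequences}

\begin{proof}[Proof of Proposition~\ref{prop: explore}]
Let $A$ and $H$ be as in \eqref{eq: explore}. In (i), $\pi(H_1)\ge1-2\eta=1-\eps/4$, so $\pi(H_1\setminus A_1)\ge3\eps/4$ and $\hat\pi(H_1\setminus A_1)\ge\eps/(4C_0)$. Stage $0$ lies in $A$ and has mass $1/2$, so it alone contributes $\eps/(8C_0)$ to the integral.

In (ii), both $A$ and $A^c$ have mass at least $\eps/(K+1)$. By invariance, $\int P(s,H^c)\,\Pi(\D s)\le\eta$. Since $P(s,H\setminus A)\le Q(s,H\setminus A)$ for $s\in A$,
\[
\int_AQ(s,H\setminus A)\,\Pi(\D s)\ge\int_AP(s,A^c)\,\Pi(\D s)-\eta\ge\frac{\Phi\eps}{K+1}-\eta=\varphi .\qedhere
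\]
\end{proof}

\begin{proof}[Proof of \eqref{eq: sir}]
Let $w=\pi/\rho$, and let $T$ be the sum of the weights of $N'-1$ independent draws from $\rho$, so that $\E T=N'-1$. If all $N'$ weights vanish, any point may be selected. By symmetry and Jensen's inequality, the selected point has density
\[
\pi(y)\,\E\Bigl[\frac{N'}{w(y)+T}\Bigr]\ge\pi(y)\,\frac{N'}{w(y)+N'}\ge\pi(y)\Bigl(1-\frac{w(y)}{N'}\Bigr)
\]
wherever $\pi(y)>0$. Integrating over $\{w\le me^\kappa W\}$ gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: ideal}]
Take $\kappa=1/2$, and take $\varphi=\eta$ from Proposition~\ref{prop: explore}(ii). Since $\Phi\le1$, we have $\varphi\le\eps/(K+1)$. The ESS hypothesis gives $\E_\Pi[w^\circ]\le1/\tau$. By Markov's inequality, case (b) of Theorem~\ref{thm: main} holds with $W=1/(\tau\eta)$.

Under the additional hypothesis of (ii), case (a) holds with $W=32n^2/(\tau\delta^2)$. This choice is not circular, because $n$ does not depend on $W$. In both cases, apply \eqref{eq: sir} with $N'=\lceil me^\kappa W/\eps\rceil$.

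For a linear triangular class and $m=1$, the algorithm solves $2nK(K+1)$ of the convex problems of Section~\ref{subsec: convex}, each on at most $4n$ points. All other steps handle polynomially many stored points and flows in expectation.
\end{proof}

\section{Proof of the lower bound}
\label{app: lower}

\begin{proof}[Proof of Theorem~\ref{thm: lower}]
Split the line into $J$ intervals of equal standard Gaussian measure, and call the interval $j(y_1)$ containing $y_1$ the \emph{cell} of $y=(y_1,y_2)$. With a standard Gaussian source, take the piecewise translations
\[
G_\theta(y)=\bigl(y_1,\ y_2-\theta_{j(y_1)}\bigr),\qquad\theta\in[0,L]^J .
\]
For fixed $(y,u)$, the condition $u\le\nu_\theta(y)$ restricts one coordinate of $\theta$ to an interval. Three intervals produce at most seven membership patterns, so no three points in one cell are shattered. Hence $D\le2J$.

Draw $\theta^\circ$ uniformly from $[0,L]^J$. The \emph{strip} of cell $j$ is the part of that cell where $|y_2-\theta_j^\circ|\le1$. Let $U=-\log\nu_{\theta^\circ}$ on the strips and $U=+\infty$ elsewhere. The normalizer is the Gaussian measure of $[-1,1]$, so $\pi\le2\nu_{\theta^\circ}$, and each strip has target mass $1/J$. From any state, let $Q$ return a fresh target sample at stage $1$ with probability $20\varphi$, and stay in place otherwise. Stage $0$ contributes at least $\frac12\cdot20\varphi\cdot\frac1{10}=\varphi$ to \eqref{eq: explore}, so $Q$ explores as required.

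Whenever a move returns a fresh sample in cell $j$, reveal $\theta_j^\circ$ to the algorithm. Consider a modified run in which every energy evaluation in an unrevealed cell returns $+\infty$. Given the history of that run, the unrevealed coordinates of $\theta^\circ$ remain independent and uniform. Each evaluation therefore hits an unrevealed strip with probability at most $2/L$, and the true and modified runs agree except with probability $2E/L$.

In the modified run, the expected number of revealed cells is at most $J/40$. With probability at least $9/10$, the union $B$ of the unrevealed strips thus has $\pi(B)\ge3/4$. Also $\E[\rho(B)]\le2/L$. By Markov's inequality, except with probability $8W^\dagger/L$,
\[
\pi\bigl(B\cap\{\pi\le W^\dagger\rho\}\bigr)\le W^\dagger\rho(B)\le1/4 .
\]
Choose $L$ with $(2E+8W^\dagger)/L\le1/10$. Then $\pi(\pi>W^\dagger\rho)\ge1/2$ with probability at least $4/5$.
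\end{proof}

\end{document}
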